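\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[An Exact Welfare Theorem for Monopoly Insurance]{An Exact Welfare Theorem for Monopoly Insurance\\ with Probability Weighting and Nonlinear Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

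\begin{abstract}
We determine which rank-dependent preferences guarantee that Stackelberg equilibria in a monopoly insurance market are efficient. A risk-neutral insurer posts a distortion premium principle, a policyholder with a bounded loss chooses a no-sabotage indemnity, and ties are resolved for the insurer. Let $v$ be the policyholder's twice continuously differentiable disutility of losses, with $v'>0$, and let $\sigma=-v''/v'$. We show that an efficient equilibrium exists for every loss distribution and every probability weighting function if and only if $\sigma(y)\le\sigma(x)+\sigma(z)$ whenever $x\le y\le z$. In that case all equilibria are efficient, the insurer obtains the whole surplus, and we construct an equilibrium pricing distortion. The condition holds under the cumulative prospect theory of Tversky and Kahneman with initial wealth as the reference point, although the policyholder's problem is then not convex. It fails under strictly concave utility. For prudent policyholders whose absolute risk aversion is positive and varies by a factor of at most $L$, we show that the insurer still obtains at least $1/(e+\ln L)$ of the first-best surplus. Under concave exponential utility, the two parties together obtain at least $1-1/e$ of it. Both constants are best possible.
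\end{abstract}

\maketitle

%============================================
\section{Introduction}

An insurer with market power may announce a pricing rule and leave the choice of coverage to its customer. The outcome of this game is called a Stackelberg equilibrium, or Bowley optimum. In the textbook theory of monopoly, posted prices restrict trade and destroy surplus. In several insurance models they do not, and it is natural to ask which feature of the policyholder's preferences is responsible.

The equilibrium concept goes back to \citet{bowley}. \citet{chan} brought it to reinsurance under expected utility, a setting that \citet{boonenjiang} revisit for two-point losses. \citet{cheung} solve the game for concave distortion risk measures and for Value-at-Risk. For classes of translation-invariant risk measures, \citet{boonenghossoub} identify the equilibrium contracts as those Pareto optima that give the buyer no gain; see also \citet{ghossoubzhu}. Our starting point is the work of \citet{agls}, who establish this welfare theorem for distortion premium principles and a probability weighting function of arbitrary shape.

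The policyholder of \citet{agls} has linear utility, as in \citet{yaari}. Each layer of the loss then has a value that does not depend on which other layers are insured, and the insurer can charge that value. However, the weighting functions that motivate their analysis come from models in which utility is not linear: rank-dependent utility \citep{quiggin} and cumulative prospect theory \citep{tk}. In these models the layers interact. Insurance demand at a given premium principle has been studied by \citet{xzz} and \citet{lwy} for concave utility, and by \citet{sung} for prospect theory with convex weighting.

In this paper we find the exact scope of the welfare theorem among smooth rank-dependent preferences. The loss takes values in $[0,M]$, the policyholder's disutility of an outlay $\ell$ is $v(\ell)$, and $\sigma=-v''/v'$. Our main result (Theorem~\ref{thm:main}) is that the welfare theorem holds for all losses and all weighting functions if and only if
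\begin{equation}\label{tri}\tag{$\triangle$}
\sigma(y)\le\sigma(x)+\sigma(z)\qquad\text{for all }0<x\le y\le z<M.
\end{equation}
The model of \citet{agls} is the case $\sigma=0$. Every nonnegative monotone $\sigma$ satisfies \eqref{tri}. In particular, the theorem covers the preferences of \citet{tk}, with both their weighting function and their value function, when the reference point is initial wealth. If \eqref{tri} fails, there is a market with at most five loss values in which every equilibrium is inefficient. This happens for all strictly concave utilities, and also for some value functions with diminishing sensitivity to losses.

Under \eqref{tri} the policyholder minimizes a concave functional, so first-order conditions do not identify demand. We show instead that \eqref{tri} makes the layers complements (Proposition~\ref{prop:super}). This leads to a formula for the equilibrium price (Theorem~\ref{thm:price}). Imagine a tax on each unit of the maximal payout. The loading on a layer is the highest tax rate at which a surplus-maximizing contract would still cover that layer.

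For concave utility we give a sharp approximate theorem. If the policyholder is prudent, and absolute risk aversion is positive and varies by a factor of at most $L$, the equilibrium profit is at least $1/(e+\ln L)$ of the first-best surplus (Theorem~\ref{thm:log}). With constant positive absolute risk aversion, at most the fraction $1/e$ of that surplus is lost (Theorem~\ref{thm:cara}). Neither bound depends on the loss distribution or the weighting function.

Several of our tools are classical. Additive prices can exhaust a supermodular valuation because convex games have nonempty cores \citep{shapley,edmonds}. Our loading is a continuum version of the parametric description of the minimum-norm base of \citet{fujishige}, as presented by \citet{bach}, and its monotonicity argument is that of \citet{topkis}. What is specific to insurance is the condition \eqref{tri}, its necessity for efficiency, and the fact that the resulting prices come from a distortion function. \citet{wangyu} characterize submodular shortfall risk measures by a different Arrow--Pratt inequality. They order random variables pointwise and take a convex loss function, whereas we order contracts by the layers they cover. For a single good and a quasilinear buyer, the constants $1/e$ and $1-1/e$ are familiar from log-concave demand \citep{anderson}, and logarithmic losses from linear pricing are exhibited by \citet{cjk}. Our extremal examples are of these types. The guarantees themselves must handle a continuum of layers, the no-sabotage constraint and wealth effects.

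Section~\ref{sec:model} describes the market. Section~\ref{sec:eq} constructs equilibria, and Section~\ref{sec:po} states the welfare theorems. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes. The proofs are collected in Appendix~\ref{app}.

%============================================
\section{Problem Formulation}\label{sec:model}

Fix $M>0$. A \emph{loss} is any $[0,M]$-valued random variable $X$ on a non-atomic probability space, and $S(y)=\p(X>y)$. A \emph{distortion function} is a non-decreasing map of $[0,1]$ into itself that fixes $0$ and $1$. Neither $S$ nor the distortion functions need be continuous.

\subsection{Preferences}
The policyholder has a distortion function $T$ and a disutility function $v$. She ranks random outlays $Y$ by the Choquet integral $\int v(Y)\dd T\circ\p$, preferring smaller values.

\begin{assumption}
The function $v:\R\to\R$ is continuous and strictly increasing. On $(0,M)$ it is twice continuously differentiable, with $v'>0$.
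\end{assumption}

This assumption is in force throughout, and $\sigma=-v''/v'$ on $(0,M)$. Rank-dependent utility with utility function $u$ and initial wealth $w$ corresponds to $v(\ell)=-u(w-\ell)$. Then $-\sigma$ is the coefficient of absolute risk aversion, and concave utility means convex $v$. On nonnegative outlays, the criterion is also that of cumulative prospect theory with reference point $w$, value function $-v$ on losses, and loss weighting function $T$.

\subsection{Market Mechanisms and Contracts}
Indemnities satisfy the no-sabotage condition of \citet{carlier}, that is, they belong to
\[
\cI=\{I:[0,M]\to\R \mid I(0)=0,\ 0\le I(x)-I(y)\le x-y\text{ for }y\le x\}.
\]
We identify $I$ with its slope $\kappa=I'$, a $[0,1]$-valued function defined almost everywhere (a.e.). We write $\ip{p}{\kappa}=\int_0^Mp(y)\kappa(y)\dd y$ and $|\kappa|=\ip{1}{\kappa}=I(M)$.

A \emph{contract} is a pair $(I,\pi)\in\cI\times\R$. The policyholder and the insurer evaluate it by
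\[
\rho(I,\pi)=\int v\big(X-I(X)+\pi\big)\dd T\circ\p
\qquad\text{and}\qquad
V(I,\pi)=\pi-\E[I(X)].
\]
A \emph{mechanism} is a pair $(I,g)$, with $g$ a distortion function. It induces the contract $(I,\Pi_g(I))$, where
\[
\Pi_g(I)=\int I(X)\dd g\circ\p=\ip{g\circ S}{\kappa}.
\]
Induced contracts satisfy $0\le\pi\le I(M)$, as do all contracts that both parties weakly prefer to no trade. Their outlays lie in $[0,M]$. Hence only the values of $v$ on $[0,M]$ matter for our results, and the treatment of gains in prospect theory plays no role.

\subsection{The Sequential Game}
Call $I$ a \emph{best response} to $g$ if it minimizes $\rho(J,\Pi_g(J))$ over $J\in\cI$. We use the equilibrium concept of \citet{agls}, under which ties are resolved in the insurer's favor.

\begin{definition}
Let $V^S$ be the supremum of $V(I,\Pi_g(I))$ over all mechanisms in which $I$ is a best response to $g$. A Stackelberg equilibrium is such a mechanism attaining $V^S$.
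\end{definition}

\begin{definition}
A contract is Pareto optimal if no contract has weakly smaller $\rho$ and weakly larger $V$, with one of the two comparisons strict.
\end{definition}

The \emph{willingness to pay} for $I$ is the unique number $W(I)\in[0,I(M)]$ with $\rho(I,W(I))=\rho(0,0)$. The \emph{surplus} of $I$ and the \emph{first-best surplus} are
\[
\Sigma(I)=W(I)-\E[I(X)]\qquad\text{and}\qquad\Sigma^*=\sup_{I\in\cI}\Sigma(I).
\]
Thus $\Sigma^*$ is what the insurer could earn with a take-it-or-leave-it offer.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item If $I(X)\le J(X)+c$ almost surely, then $W(I)\le W(J)+c$. In particular, $W$ is continuous in the uniform norm and $\Sigma^*$ is attained.
\item If $I$ is a best response to $g$, then $\Pi_g(I)\le W(I)$. Hence $V^S\le\Sigma^*$.
\item If $\Pi_g\ge W$ on $\cI$, with equality at $I$, then $I$ is a best response to $g$.
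\item The contract $(I,W(I))$ is Pareto optimal if and only if $\Sigma(I)=\Sigma^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:basic}.
\end{proof}

%============================================
\section{Construction of Stackelberg Equilibria}\label{sec:eq}

\subsection{The Policyholder's Problem}
Taking $x=y=z$ in \eqref{tri} gives $\sigma\ge0$, so $v$ is concave on $[0,M]$. A contract that is locally optimal for the policyholder may then be worse than no insurance. We therefore work with a global property of her valuation. We say that $W$ is \emph{supermodular} if
\[
W(\kappa\vee\kappa')+W(\kappa\wedge\kappa')\ge W(\kappa)+W(\kappa')
\]
for all slopes $\kappa,\kappa'$. This means that a layer is worth more when more of the other layers are insured.

\begin{proposition}\label{prop:super}
If \eqref{tri} holds, then $W$ is supermodular and convex for every loss $X$ and every distortion function $T$.
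\end{proposition}

\begin{proof}
See Appendix~\ref{app:super}.
\end{proof}

\subsection{The Insurer's Problem}
To earn $\Sigma^*$, the insurer must spread this amount over the layers so that no combination of layers is a bargain. The price of a layer must also be a non-decreasing function of its tail probability. For each $\theta\in[0,1]$, choose
\[
\kappa_\theta\in\operatorname*{arg\,max}_{\kappa}\ \big\{\Sigma(\kappa)-\theta|\kappa|\big\}.
\]

\begin{theorem}\label{thm:price}
Suppose that $W$ is supermodular. Then $\kappa_\theta$ is non-increasing in $\theta$. The loading
\[
m=\int_0^1\kappa_\theta\dd\theta,
\]
defined as a Riemann integral in $L^1[0,M]$, has the following properties.
\begin{enumerate}
\item There is a distortion function $g^*$ with $g^*(S(y))=S(y)+m(y)$ for a.e.\ $y$.
\item $\Pi_{g^*}\ge W$ on $\cI$, and $\int_0^Mm(y)\dd y=\Sigma^*$.
\item For every maximizer $I$ of $\Sigma$, the mechanism $(I,g^*)$ is a Stackelberg equilibrium, with premium $W(I)$ and profit $\Sigma^*$.
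\item One such maximizer is the layer contract $I^*(x)=\int_0^x\One_{\{m(y)>0\}}\dd y$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:price}.
\end{proof}

If $v$ is linear, then $\Sigma(\kappa)=\ip{T\circ S-S}{\kappa}$ and $m=(T\circ S-S)^+$. One may take $g^*(s)=\max\{T(s),s\}$, which is among the equilibrium distortions of \citet{agls}.

%============================================
\section{Pareto Efficiency of Stackelberg Equilibria}\label{sec:po}

\subsection{Exact Efficiency}

\begin{theorem}\label{thm:main}
The following conditions on $v$ are equivalent.
\begin{enumerate}
\item The index $\sigma$ satisfies \eqref{tri}.
\item For every loss $X$ and every distortion function $T$, the willingness to pay is supermodular.
\item For every $X$ and $T$, Stackelberg equilibria exist, and the contracts they induce are exactly the Pareto optimal contracts $(I,\pi)$ with $\rho(I,\pi)=\rho(0,0)$.
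\item For every $X$ with at most five values and every $T$, some Stackelberg equilibrium induces a Pareto optimal contract.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Condition (4) says nothing about how the surplus is divided. Thus a value function that guarantees efficiency in every market also guarantees that the policyholder gains nothing from trade.

\subsection{Approximate Efficiency under Concave Utility}
By Theorem~\ref{thm:main}, positive absolute risk aversion at a single outlay in $(0,M)$ is enough for inefficiency in some market. To bound the loss, we first eliminate the pricing distortion. Following \citet{chan}, we read prices off the policyholder's marginal utility.

Let $\mu$ be the probability measure on $[0,M]$ such that $\mu((y,M])=T(S(y))$ for all but countably many $y$.

\begin{lemma}\label{lem:impl}
Let $v$ be convex and continuously differentiable on $[0,M]$, with $v'>0$ there. Then Stackelberg equilibria exist, and every equilibrium contract maximizes $V(I,\pi)$ subject to
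\begin{equation}\label{eq:impl}
I\in\cI,\qquad 0\le\pi\le I(M),\qquad \int\big(I(x)-\pi\big)\,v'\big(x-I(x)+\pi\big)\,\mu(\mathrm dx)\ge0.
\end{equation}
\end{lemma}

The policyholder is \emph{prudent} if marginal utility is convex, that is, if $v'$ is convex. This holds whenever absolute risk aversion is non-increasing in wealth.

\begin{theorem}\label{thm:log}
Let $v$ be twice continuously differentiable on $[0,M]$, with $v'$ positive and convex. Suppose that $A\le v''/v'\le LA$ on $[0,M]$, for some $A>0$ and $L\ge1$. Then, for every $X$ and $T$, every equilibrium indemnity $I$ satisfies
\[
\Sigma(I)\ \ge\ V^S\ \ge\ \frac{\Sigma^*}{e+\ln L}.
\]
For each $L$, the infimum of $V^S/\Sigma^*$ over such markets with $\Sigma^*>0$ equals $1/(e+\ln L)$. It is approached with two-point losses, expected utility and non-increasing absolute risk aversion.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:impl} and Theorem~\ref{thm:log} are proved in Appendix~\ref{app:log}.
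\end{proof}

Under exponential utility there are no wealth effects, and $\Sigma(I)$ is the sum of the two parties' gains in certainty equivalents. Theorem~\ref{thm:log} gives the insurer at least $\Sigma^*/e$. The next result identifies the worst case for the sum.

\begin{theorem}\label{thm:cara}
Let $v(\ell)=e^{A\ell}$ with $A>0$. For every $X$ and $T$, every equilibrium indemnity $I$ satisfies
\[
\Sigma(I)\ge(1-1/e)\,\Sigma^*.
\]
No larger constant is valid for all $A$, $X$ and $T$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:cara}.
\end{proof}

%============================================
\section{Examples}\label{sec:ex}

\subsection{The Tversky--Kahneman Value Function}
Let $v(\ell)=\lambda\ell^\alpha$ for $\ell\ge0$, with $\lambda>0$ and $0<\alpha<1$. Then $\sigma(\ell)=(1-\alpha)/\ell$ is positive and decreasing, so \eqref{tri} holds. All equilibria are therefore efficient, whatever the weighting function and the loss.

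Suppose that $X=M$ with probability $s$ and $X=0$ otherwise, where $0<T(s)<1$. Full insurance is worth $MT(s)^{1/\alpha}$. By convexity of $W$, Theorem~\ref{thm:price} gives
\[
g^*(s)=\max\{s,\,T(s)^{1/\alpha}\}.
\]
The price $g=T$, which is optimal under linear utility, would sell nothing here.

\subsection{Layers That Are Profitable Only Together}
Let $v(\ell)=1-2^{-\ell}$, and let $X$ take the values $0,1,2$. Suppose that the two unit layers have tail probabilities $0.36$ and $0.14$, with $T(0.36)=1/2$ and $T(0.14)=1/4$. On their own, the layers are worth $\log_2(14/11)\approx0.348$ and $\log_2(12/11)\approx0.126$. Each is worth less than its expected cost.

Together they are worth $\log_2(16/11)\approx0.541$, so $\Sigma^*\approx0.041$. The loading is $\Sigma^*/2$ on each layer. In equilibrium the policyholder buys both, at prices of about $0.380$ and $0.160$.

\subsection{Diminishing Sensitivity Is Not Sufficient}
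Let $M=1$ and $\sigma(\ell)=1+4c\,\ell(1-\ell)$, with $c\ge0$. The function $v$ is strictly concave for every $c$, but \eqref{tri} holds if and only if $c\le1$. The welfare theorem therefore fails as soon as $c>1$.

\subsection{Constant Relative Risk Aversion}
For any positive coefficient of relative risk aversion and any wealth $w>M$, Theorem~\ref{thm:log} applies with $L=w/(w-M)$. If at most half of wealth is at risk, the insurer earns at least $29\%$ of the first-best surplus, under any probability weighting.

%============================================
\section{Conclusion}\label{sec:con}

For smooth rank-dependent preferences and bounded losses, monopoly pricing by distortion functions is efficient in all markets exactly when loss layers are always complements. This is in turn equivalent to the inequality \eqref{tri} for the Arrow--Pratt index. Linear utility is one such case, and the value function of Tversky and Kahneman is another. For prudent policyholders with positive absolute risk aversion, efficiency can fail, and the insurer's guaranteed share of the surplus is exactly $1/(e+\ln L)$. Our counterexamples use discrete losses, and we have determined the worst case for total surplus only when $L=1$.

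%============================================
\appendix
\section{Proofs of Main Results}\label{app}

If $f$ is continuous and non-decreasing, then $T(\p(f(X)>t))=\mu(f>t)$ for all but countably many $t$. The outlay $\ell(x)=x-I(x)+\pi$ is continuous and non-decreasing, so
\begin{equation}\label{eq:mu}
\rho(I,\pi)=\int v(\ell(x))\,\mu(\mathrm dx).
\end{equation}
When $v'$ is positive and continuous on the range of $\ell$, the \emph{marginal measure} of the contract is the probability measure $Q$ proportional to $v'(\ell(x))\,\mu(\mathrm dx)$.

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}
By \eqref{eq:mu}, $\rho$ is continuous and strictly increasing in $\pi$.

(1) Monotonicity of the Choquet integral gives $\rho(J,W(I)-c)\le\rho(I,W(I))=\rho(0,0)$. Hence $W(I)-c\le W(J)$. The set $\cI$ is compact in the uniform norm, so $\Sigma^*$ is attained.

(2) The zero indemnity is available at no charge.

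(3) Every $J$ satisfies $\rho(J,\Pi_g(J))\ge\rho(0,0)$, with equality for $J=I$.

(4) If $\Sigma(J)>\Sigma(I)$, then $(J,W(J))$ dominates $(I,W(I))$. Suppose instead that $\Sigma(I)=\Sigma^*$ and that both parties weakly prefer $(J,\pi)$. Then $\pi\le W(J)$, so $\Sigma^*\le V(J,\pi)\le\Sigma(J)\le\Sigma^*$. Thus $\pi=W(J)$ and both parties are indifferent. \qed

\subsection{Proof of Proposition~\ref{prop:super}}\label{app:super}
For $0<\eta<M/2$, let $v_\eta(\ell)=v(\eta+(1-2\eta/M)\ell)$. This function is $C^2$ with positive derivative near $[0,M]$, and its index satisfies \eqref{tri} on the closed interval. As $\eta\to0$, we have $v_\eta\to v$ uniformly on $[0,M]$, so the associated willingness to pay converges pointwise to $W$. We may therefore assume that $v$ itself has these properties.

Given slopes $\kappa$ and $\kappa'$, put $\alpha=(\kappa-\kappa')^+$, $\beta=(\kappa'-\kappa)^+$ and
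\[
F(s,t)=W\big((\kappa\wedge\kappa')+s\alpha+t\beta\big),\qquad s,t\in[0,1].
\]
By the implicit function theorem, $F$ is $C^2$. Supermodularity will follow from $F_{st}\ge0$.

Let $f(x)=\int_0^x\alpha$ and $h(x)=\int_0^x\beta$. Let $\ell$ and $Q$ be the outlay and the marginal measure at $(s,t)$, with premium $F(s,t)$. Differentiating $\int v(\ell)\dd\mu=\rho(0,0)$ gives $F_s=\E_Qf$ and $F_t=\E_Qh$. A second differentiation gives
\begin{equation}\label{eq:hess}
F_{st}=\E_Q\big[\sigma(\ell)\,(f-\E_Qf)(h-\E_Qh)\big].
\end{equation}
The same computation applies along any segment in $\cI$, with $f=h$ its direction. Since $\sigma\ge0$, this shows that $W$ is convex.

By Fubini's theorem, $F_{st}=\iint\alpha(y)\beta(y')H(y,y')\dd y\dd y'$, where $H(y,y')$ is the right side of \eqref{eq:hess} with $f=\One_{(y,M]}$ and $h=\One_{(y',M]}$. By symmetry, take $y\le y'$. Let $q_0,q_1,q_2$ be the $Q$-masses of $[0,y]$, $(y,y']$, $(y',M]$. Let $\sigma_0,\sigma_1,\sigma_2$ be the conditional $Q$-means of $\sigma(\ell)$ on these intervals, set to $0$ on a null interval. The product of the two centered indicators takes the values $q_2(q_1+q_2)$, $-q_0q_2$ and $q_0(q_0+q_1)$ there. Hence
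\begin{equation}\label{eq:kernel}
H(y,y')=q_0q_2\big[q_1(\sigma_0+\sigma_2-\sigma_1)+q_2\sigma_0+q_0\sigma_2\big].
\end{equation}
This is nonnegative if some $q_i$ is zero. Otherwise, since $\ell$ is non-decreasing, we may average \eqref{tri} over the three intervals to get $\sigma_1\le\sigma_0+\sigma_2$. So $H\ge0$ in all cases. \qed

\subsection{Proof of Theorem~\ref{thm:price}}\label{app:price}
We begin with a test for layer prices to come from a distortion function. An \emph{inversion} of $p:[0,M]\to\R$ is a pair of sets $D,D'$ of positive Lebesgue measure with
\[
\inf_DS\ge\sup_{D'}S\qquad\text{and}\qquad\sup_Dp<\inf_{D'}p.
\]

\begin{lemma}\label{lem:schedule}
Let $p$ be measurable, with $\One_{\{S=1\}}\le p\le\One_{\{S>0\}}$ a.e. If $p$ has no inversion, then $p=g\circ S$ a.e.\ for some distortion function $g$.
\end{lemma}

\begin{proof}
Set $g(0)=0$ and $g(1)=1$. For $0<s<1$, let $g(s)$ be the essential supremum of $p$ on $\{S\le s\}$, or $0$ if this set is null. Then $g$ is a distortion function, and it suffices to compare $p$ and $g\circ S$ on $U=\{0<S<1\}$.

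For any measurable $B$ and a.e.\ $y\in B$, both $B\cap\{S\le S(y)\}$ and $B\cap\{S\ge S(y)\}$ have positive measure. This is seen by passing to the image under $S$ of Lebesgue measure on $B$. Taking $B=U\cap\{p>a\}$ for rational $a$ gives $g\circ S\ge p$ a.e.\ on $U$.

If equality fails on a non-null set, there are $a<b$ for which $B=U\cap\{p<a,\ g\circ S>b\}$ is non-null. Choose $y\in B$ such that $D=B\cap\{S\ge S(y)\}$ is non-null. The set $D'=\{p>b,\ S\le S(y)\}$ is non-null because $g(S(y))>b$. These two sets form an inversion.
\end{proof}

Write $\Sigma_\theta(\kappa)=\Sigma(\kappa)-\theta|\kappa|$ and $\Phi(\theta)=\Sigma_\theta(\kappa_\theta)$. Each $\Sigma_\theta$ is supermodular, since it differs from $W$ by a linear functional.

\emph{Step 1: the total loading.}
For $\theta<\theta'$, supermodularity gives
\[
\Phi(\theta)+\Phi(\theta')
\ge\Sigma_\theta(\kappa_\theta\vee\kappa_{\theta'})+\Sigma_{\theta'}(\kappa_\theta\wedge\kappa_{\theta'})
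\ge\Phi(\theta)+\Phi(\theta')+(\theta'-\theta)\,|(\kappa_{\theta'}-\kappa_\theta)^+|.
\]
Thus $\kappa_{\theta'}\le\kappa_\theta$ a.e., so $m$ is well defined. We fix a version with values in $[0,1]$. Optimality of $\kappa_\theta$ and $\kappa_{\theta'}$ also gives
\[
(\theta'-\theta)|\kappa_{\theta'}|\le\Phi(\theta)-\Phi(\theta')\le(\theta'-\theta)|\kappa_\theta|.
\]
Moreover $\Phi(1)=0$, because $W(\kappa)\le|\kappa|$. It follows that
\begin{equation}\label{eq:env}
\Phi(\theta)=\int_\theta^1|\kappa_t|\dd t,\qquad\text{and in particular}\qquad\int_0^Mm=\Sigma^*.
\end{equation}

\emph{Step 2: no indemnity is a bargain.}
By supermodularity and the optimality of $\kappa_\theta$, every slope $\kappa$ satisfies $\Sigma_\theta(\kappa)\le\Sigma_\theta(\kappa\wedge\kappa_\theta)$. Fix $\kappa$ and $n$, and let $\gamma_j=\kappa\wedge\kappa_{j/n}$. Then $\Sigma(\kappa)\le\Sigma_0(\gamma_0)$ and $\Sigma_1(\gamma_n)\le0$. Since $\gamma_j\wedge\kappa_{(j+1)/n}=\gamma_{j+1}$, we also have
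\[
\Sigma_{j/n}(\gamma_j)=\Sigma_{(j+1)/n}(\gamma_j)+\frac{|\gamma_j|}{n}\le\Sigma_{(j+1)/n}(\gamma_{j+1})+\frac{|\gamma_j|}{n}.
\]
Summing gives $\Sigma(\kappa)\le n^{-1}\sum_{j<n}|\gamma_j|$. If $\kappa$ is $\{0,1\}$-valued, then $|\gamma_j|=\ip{\kappa_{j/n}}{\kappa}$, and letting $n\to\infty$ yields $\Sigma(\kappa)\le\ip{m}{\kappa}$.

Every indemnity is a uniform limit of indemnities with $\{0,1\}$-valued slopes, and these slopes converge weakly in $L^2$. So the inequality holds for all $\kappa$. With $p=S+m$, it reads
\begin{equation}\label{eq:dom}
W(\kappa)\le\ip{p}{\kappa}\qquad\text{for all }\kappa.
\end{equation}

\emph{Step 3: equality at $\kappa_\theta$.}
We have $(m-\theta)^+\le\int_\theta^1\kappa_t\dd t$. Hence \eqref{eq:env} and \eqref{eq:dom} give
\[
\int_0^M(m-\theta)^+\le\Phi(\theta)=\Sigma_\theta(\kappa_\theta)\le\ip{m-\theta}{\kappa_\theta}\le\int_0^M(m-\theta)^+.
\]
All of these are equalities. Therefore
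\begin{equation}\label{eq:tight}
W(\kappa_\theta)=\ip{p}{\kappa_\theta}
\qquad\text{and}\qquad
\One_{\{m>\theta\}}\le\kappa_\theta\le\One_{\{m\ge\theta\}}\ \text{ a.e.}
\end{equation}

\emph{Step 4: $p$ comes from a distortion function.}
Clearly $p\ge S\ge\One_{\{S=1\}}$. Let $D\subseteq\{m>0\}$ be measurable, so that $\kappa_0=1$ a.e.\ on $D$. Removing the layers in $D$ lowers the payment by at most $c=\Leb(D\cap\{S>0\})$, almost surely. By Lemma~\ref{lem:basic}(1), \eqref{eq:dom} and \eqref{eq:tight},
\[
\ip{p}{\kappa_0}-c\le W(\kappa_0-\One_D)\le\ip{p}{\kappa_0}-\int_Dp.
\]
Thus $p\le\One_{\{S>0\}}$ a.e.\ on $\{m>0\}$. The same holds on $\{m=0\}$, where $p=S$.

Suppose that $(D,D')$ is an inversion of $p$. After shrinking one of the sets, we may assume that they have equal measure. We have $\sup_Dm<\inf_{D'}m$, and we choose $\theta$ strictly between these numbers. By \eqref{eq:tight}, $\kappa=\kappa_\theta+\One_D-\One_{D'}$ is an admissible slope.

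For $y\in D$ and $y'\in D'$, the inequality $S(y)\ge S(y')$ implies $\One_{\{X>y\}}\ge\One_{\{X>y'\}}$ almost surely. Integrating over $D\times D'$ shows that $\kappa$ almost surely pays at least as much as $\kappa_\theta$. Hence
\[
W(\kappa)\ge W(\kappa_\theta)=\ip{p}{\kappa_\theta}>\ip{p}{\kappa},
\]
contrary to \eqref{eq:dom}. Lemma~\ref{lem:schedule} now gives (1), and (2) follows from \eqref{eq:env} and \eqref{eq:dom}.

\emph{Step 5: equilibrium.}
If $\Sigma(\kappa)=\Sigma^*$, then $\Sigma^*\le\ip{m}{\kappa}\le\int m=\Sigma^*$, so $\Pi_{g^*}(\kappa)=W(\kappa)$. By Lemma~\ref{lem:basic}(3), $\kappa$ is a best response to $g^*$. Its profit is $\Sigma^*\ge V^S$, which proves (3).

Finally, \eqref{eq:tight} gives $\kappa_\theta=\One_{\{m>\theta\}}$ and $\Sigma(\kappa_\theta)=\int_{\{m>\theta\}}m$ for all but countably many $\theta$. Letting $\theta\downarrow0$ proves (4). \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
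Proposition~\ref{prop:super} gives (1)$\Rightarrow$(2), and (3)$\Rightarrow$(4) is immediate.

Assume (2). By Theorem~\ref{thm:price}, equilibria exist and $V^S=\Sigma^*$. Any equilibrium $(I,g)$ then satisfies $\Sigma^*=V(I,\Pi_g(I))\le\Sigma(I)\le\Sigma^*$. Hence $\Pi_g(I)=W(I)$, and the contract is Pareto optimal by Lemma~\ref{lem:basic}(4). Conversely, a Pareto optimal contract that leaves the policyholder indifferent has the form $(I,W(I))$ with $\Sigma(I)=\Sigma^*$. It is induced by $(I,g^*)$. This proves (3).

It remains to show that (4) fails when \eqref{tri} fails. For a loss with finitely many values, only finitely many values of $g$ matter, and equilibria exist by compactness. We construct such a market in which none is Pareto optimal.

\medskip
\noindent\textbf{Case 1: $\sigma$ is negative somewhere.}
This case rests on the classical observation of \citet{mossin} that full insurance is not bought at an unfair price. Choose $0<x_0<x_1<M$ with $v''>0$ on $[x_0,x_1]$. Let $X$ equal $x_0$ or $x_1$ with equal probabilities, and let $T$ be the identity. Put $a=I(x_1)-I(x_0)$ and $p=g(1/2)$. The two outlays are $x_0+pa$ and $x_1-(1-p)a$, and the profit is $(p-1/2)a$.

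For $p$ slightly above $1/2$ we have $pv'(x_0)<(1-p)v'(x_1)$, so the best response has $a>0$. Hence every equilibrium has positive profit, and $p>1/2$. At such a price, the derivative of $\rho$ in $a$ is positive at $a=x_1-x_0$. So the two equilibrium outlays differ. Full insurance at a premium equal to their average gives the same profit and, by strict convexity, a smaller $\rho$.

\medskip
\noindent\textbf{Case 2: $\sigma\ge0$, and $\sigma(x_1)>\sigma(x_0)+\sigma(x_2)$ for some $0<x_0<x_1<x_2<M$.}
We build two thin layers that are substitutes. Efficiency will require selling both, but selling the first lowers the price obtainable for the second.

\emph{The market.}
Let $r=v'(x_0)/v'(x_2)\ge1$. We will arrange that $\mu$ has masses $(\mu_0,\mu_1,\mu_2)=(\delta,1-2\delta,\delta)$ at $x_0,x_1,x_2$. Put $\lambda=\sum_i\mu_iv'(x_i)$ and $q_i=\mu_iv'(x_i)/\lambda$. Since $q_1\to1$ as $\delta\to0$, we can fix $\delta>0$ such that $r\delta<1/4$ and
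\[
h:=-q_0q_2\big[q_1\big(\sigma(x_0)+\sigma(x_2)-\sigma(x_1)\big)+q_2\sigma(x_0)+q_0\sigma(x_2)\big]>0.
\]

Our loss will lie in $[x_0,x_2]$. Coverage below $x_0$ is then a sure payment priced at par, so we may assume that $I(x_0)=0$. Write $W(a,b)$ for the willingness to pay when $I(x_1)=a$ and $I(x_2)=a+b$. By \eqref{eq:hess} and \eqref{eq:kernel}, this function is convex and $C^2$. Uniformly for $a,b\in[0,\varepsilon]$,
\begin{equation}\label{eq:taylor}
W(a,b)=(1-q_0)a+q_2b+\tfrac12h_1a^2-hab+\tfrac12h_2b^2+o(\varepsilon^2),
\end{equation}
with constants $h_1,h_2\ge0$.

For small $\varepsilon>0$, let $X$ take the values $x_0<x_1-\varepsilon<x_1<x_2-\varepsilon<x_2$. On the four bands between consecutive values, let $S$ equal
\[
s_1=1-\frac{\delta}{2r},\qquad s_2=1-q_0+\frac{\varepsilon}{2}(h_1-3h),\qquad s_3=\frac12,\qquad s_4=\frac{\delta}{2r}.
\]
Since $\delta/r\le q_0<1/4$, we have $1>s_1>s_2>s_3>s_4>0$ for small $\varepsilon$. Choose $T$ with $T(s_1)=T(s_2)=1-\delta$ and $T(s_3)=T(s_4)=\delta$. This produces the announced $\mu$.

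If $c_j$ is the coverage bought in band $j$, then $a=c_1+c_2$ and $b=c_3+c_4$. The premium is $\sum_jg(s_j)c_j$, and the expected payment is $\sum_js_jc_j$.

\emph{A profit available to the insurer.}
Take $g(s_1)=g(s_2)=g(s_3)=1$ and $g(s_4)=W(0,\varepsilon)/\varepsilon$. By Lemma~\ref{lem:basic}(1) and convexity,
\[
W(a,b)\le c_1+c_2+c_3+W(0,c_4)\le\sum_jg(s_j)c_j,
\]
with equality at $c=(0,0,0,\varepsilon)$. By Lemma~\ref{lem:basic}(3), $V^S\ge V_0:=W(0,\varepsilon)-s_4\varepsilon$.

\emph{The form of an efficient equilibrium.}
Suppose that, along a sequence $\varepsilon\to0$, this market has a Pareto optimal equilibrium contract $(c,\pi)$. Its outlays at $x_0,x_1,x_2$ lie in $[x_0,x_2]$, where $v'$ is non-increasing. Its marginal measure therefore satisfies $Q(\{x_0\}),Q(\{x_2\})\in[\delta/r,r\delta]$.

Raising $c_j$ at unit rate and $\pi$ at rate $s_j$ leaves the profit unchanged. It changes $\rho$ at a rate with the sign of $s_j-Q(\{x_1,x_2\})$ for $j\le2$, and of $s_j-Q(\{x_2\})$ for $j\ge3$. This rate is positive for $j=1,3$ and negative for $j=4$. Pareto optimality thus forces $c=(0,t\varepsilon,0,\varepsilon)$ for some $t\in[0,1]$, which may depend on $\varepsilon$.

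By \eqref{eq:taylor}, the surplus of this indemnity is $V_0+\Gamma(t)$, where
\[
\Gamma(t)=W(t\varepsilon,\varepsilon)-W(0,\varepsilon)-s_2t\varepsilon=\tfrac12\varepsilon^2\big[ht-h_1t(1-t)\big]+o(\varepsilon^2),
\]
uniformly in $t$. Call the willingness to pay minus the premium the \emph{rent} of a contract, and let $d\ge0$ be the equilibrium rent. The equilibrium profit is $V_0+\Gamma(t)-d\ge V_0$. Hence
\begin{equation}\label{eq:upper}
d\le\tfrac12ht\varepsilon^2+o(\varepsilon^2).
\end{equation}

\emph{The policyholder's alternatives.}
For contracts with $a,b,\pi=O(\varepsilon)$, the mean value theorem shows that $\rho(0,0)-\rho$ equals $\lambda(1+O(\varepsilon))$ times the rent. The policyholder could buy only her coverage in band $2$, or only her coverage in band $4$. Neither choice is strictly better and $d=O(\varepsilon^2)$, so each has rent at most $d+o(\varepsilon^2)$. By \eqref{eq:taylor}, the two rents add up to
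\[
W(t\varepsilon,0)+W(0,\varepsilon)-\pi=d+ht\varepsilon^2+o(\varepsilon^2).
\]
Therefore $d\ge ht\varepsilon^2-o(\varepsilon^2)$. Together with \eqref{eq:upper}, this gives $t\to0$ and $d=o(\varepsilon^2)$. The equilibrium profit is thus $V_0+o(\varepsilon^2)$.

Now consider the coverage $(0,\varepsilon,0,\varepsilon)$ at the premium $W(\varepsilon,\varepsilon)-h\varepsilon^2/4$. Its rent is $h\varepsilon^2/4$, and its profit is
\[
V_0+\Gamma(1)-h\varepsilon^2/4=V_0+h\varepsilon^2/4+o(\varepsilon^2).
\]
For small $\varepsilon$, both parties strictly prefer it to the equilibrium contract. This is a contradiction, so for all sufficiently small $\varepsilon$ no equilibrium is Pareto optimal. \qed

\subsection{Proofs of Lemma~\ref{lem:impl} and Theorem~\ref{thm:log}}\label{app:log}

\begin{proof}[Proof of Lemma~\ref{lem:impl}]
Let $I$ be a best response to $g$, and let $\pi=\Pi_g(I)$. The function $t\mapsto\rho(tI,t\pi)$ on $[0,1]$ is minimized at $t=1$. Its left derivative there is nonpositive, which gives \eqref{eq:impl}.

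Conversely, let $(I,\pi)$ satisfy \eqref{eq:impl}. The integral in \eqref{eq:impl} is continuous in the premium and is nonpositive at the premium $I(M)$. It therefore vanishes at some $\pi'\in[\pi,I(M)]$. The marginal measure $Q$ of $(I,\pi')$ then satisfies $\E_QI=\pi'$.

Let $p(y)=Q((y,M])$. Since $Q$ is equivalent to $\mu$, we have $\One_{\{S=1\}}\le p\le\One_{\{S>0\}}$ a.e., and $p$ is constant on each open interval on which $S$ is constant. In an inversion $(D,D')$, the set $D'$ would lie to the left of $D$, because $p$ is non-increasing. Then $S$ would be constant on the convex hull of $D\cup D'$, and $p$ would be constant on its interior. So there is no inversion. Lemma~\ref{lem:schedule} yields a distortion function $g$ with $\Pi_g(J)=\E_QJ$ for all $J\in\cI$.

The outlays $\ell_J(x)=x-J(x)+\E_QJ$ all have the same $Q$-mean. By convexity,
\[
\int\big[v(\ell_J)-v(\ell_I)\big]\dd\mu\ge\int v'(\ell_I)(\ell_J-\ell_I)\dd\mu=0.
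\]
Thus $I$ is a best response to $g$, with profit at least $V(I,\pi)$. The set defined by \eqref{eq:impl} is compact and contains $(0,0)$. Hence $V$ attains its maximum there, this maximum equals $V^S$, and it is attained by an equilibrium.
\end{proof}

For Theorem~\ref{thm:log}, change the unit of money so that $A=1$. Put $\varepsilon=1/L$, and define a measure on $[\varepsilon,1]$ by
\[
\omega(\mathrm d\theta)=(e-1)\,\delta_\varepsilon(\mathrm d\theta)+\frac{\mathrm d\theta}{\theta}+\delta_1(\mathrm d\theta),
\]
where $\delta_\varepsilon$ and $\delta_1$ are unit point masses. Its total mass is $K=e+\ln L$, and $\bar z:=\int\theta\,\omega(\mathrm d\theta)=2+(e-2)\varepsilon$. We will cap the first-best net payment at $\bar z$ and scale it by $\theta/\bar z$. The next lemma compares the result with the first best, one state at a time.

\begin{lemma}\label{lem:scalar}
Let $z\in\R$. Let $f$ be positive and $C^1$ on the interval between $0$ and $z$, with $1\le-f'/f\le L$. If $r=\min\{z/\bar z,1\}$, then
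\[
\int\theta r\,f(\theta r)\,\omega(\mathrm d\theta)\ge\int_0^zf.
\]
\end{lemma}

\begin{proof}
Integrals are oriented. The left side minus the right side is
\[
\Delta=(e-1)\varepsilon rf(\varepsilon r)-\int_0^{\varepsilon r}f+rf(r)-\int_r^zf.
\]
Compare $f(t)$ with $f(\varepsilon r)e^{L(\varepsilon r-t)}$ in the first integral, and with $f(r)e^{r-t}$ in the second. These are upper bounds if $z>0$ and lower bounds if $z<0$. In both cases,
\[
\int_0^{\varepsilon r}f\le\varepsilon f(\varepsilon r)(e^r-1)
\qquad\text{and}\qquad
\int_r^zf\le f(r)\big(1-e^{r-z}\big).
\]
Thus $\Delta\ge\varepsilon f(\varepsilon r)G_1+f(r)G_2$, where $G_1=(e-1)r+1-e^r$ and $G_2=r-1+e^{r-z}$. If $z\ge\bar z$, then $r=1$, $G_1=0$ and $G_2>0$, and we are done.

Otherwise $z-r=r+(e-2)\varepsilon r$. Using $e^{-t}\ge1-t$ twice, together with $\varepsilon\le1$, we get
\[
G_2\ge r-1+e^{-r}-(e-2)\varepsilon re^{-r}\ge\varepsilon\big[r-1+e^{-r}-(e-2)re^{-r}\big].
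\]
The function $G_1$ is concave in $r$ and vanishes at $0$ and $1$. So it has the sign of $r$, as does $f(\varepsilon r)-f(r)$. Hence $f(\varepsilon r)G_1\ge f(r)G_1$, and
\[
\Delta\ge\varepsilon f(r)\,r\,\big[e-\psi(r)\big],\qquad\text{where}\quad\psi(r)=\frac{2\sinh r}{r}+(e-2)e^{-r}.
\]
For $r<0$ we have $\psi(r)\ge2+(e-2)=e$. On $[0,1]$ the function $\psi$ is convex, with $\psi(0)=e$ and $\psi(1)=e+1-3/e<e$, so $\psi\le e$ there. In both cases $\Delta\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
The inequality $\Sigma(I)\ge V^S$ follows from Lemma~\ref{lem:basic}(2). Since $V^S\ge0$, we may assume that $\Sigma^*>0$.

\emph{The lower bound.}
Let $I^*$ maximize $\Sigma$, and put $Z^*=I^*-W(I^*)$ and $Y=\min\{Z^*/\bar z,1\}$. Apply Lemma~\ref{lem:scalar} with $f(t)=v'(x-t)$ and $z=Z^*(x)$, and integrate over $x$. This gives
\begin{equation}\label{eq:avg}
\iint\theta Y\,v'(x-\theta Y)\,\mu(\mathrm dx)\,\omega(\mathrm d\theta)\ge\int\big[v(x)-v(x-Z^*)\big]\,\mu(\mathrm dx)=0.
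\end{equation}
So the net payments $\theta Y$ satisfy \eqref{eq:impl} on average. We now adjust them so that they all yield the same profit.

Let $\alpha=\E[Y^+(X)]$ and $\beta=\E[Y^-(X)]$. Then $\beta-\alpha\ge\Sigma^*/\bar z>0$. Let $\bar\theta=\bar z/K$ be the mean of $\omega/K$, and put
\[
\theta'=\frac{\alpha}{\beta}\,\theta+\Big(1-\frac{\alpha}{\beta}\Big)\bar\theta,
\qquad Z_\theta=\theta Y^+-\theta'Y^-.
\]
Each $Z_\theta$ is non-decreasing and $1$-Lipschitz, with $Z_\theta(0)\le0\le Z_\theta(M)$. It is therefore the net payment $I-\pi$ of a contract with $0\le\pi\le I(M)$. For every $\theta$, the profit of this contract is
\[
\theta'\beta-\theta\alpha=\bar\theta(\beta-\alpha)\ge\Sigma^*/K.
\]

The function $C(\theta)=\int\theta Y^-v'(x+\theta Y^-)\dd\mu$ is convex on $[0,1]$, because $v'$ is positive, increasing and convex. Hence $C(\theta')\le(\alpha/\beta)C(\theta)+(1-\alpha/\beta)C(\bar\theta)$. Jensen's inequality then gives $\int C(\theta')\dd\omega\le\int C(\theta)\dd\omega$. With \eqref{eq:avg}, we obtain
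\[
\iint Z_\theta\,v'(x-Z_\theta)\dd\mu\dd\omega
=\iint\theta Y\,v'(x-\theta Y)\dd\mu\dd\omega+\int\big[C(\theta)-C(\theta')\big]\dd\omega\ge0.
\]
Some $Z_\theta$ therefore satisfies \eqref{eq:impl}. By Lemma~\ref{lem:impl}, $V^S\ge\Sigma^*/K$.

\emph{Sharpness.}
Since $A$ is unrestricted, $M$ may be arbitrarily large in units where $A=1$. Define $v$ on $[0,M]$ by $v'(M-z)=f(z)$, where
\[
f(z)=\begin{cases}Le^{1-Lz},&0\le z\le1/L,\\ 1/z,&1/L\le z\le1,\\ e^{1-z},&z\ge1.\end{cases}
\]
Then $v$ is $C^2$, and $v''/v'$ is non-decreasing with values in $[1,L]$. So absolute risk aversion is non-increasing in wealth, and $v'$ is convex. Also $zf(z)\le1$, $v'(0)=e^{1-M}$ and $v(M)-v(0)=K-e^{1-M}$.

Let $T$ be the identity. Let $X=M$ with probability $s$, and $X=0$ otherwise. With $z=I(M)-\pi$, condition \eqref{eq:impl} gives
\begin{equation}\label{eq:rare}
(1-s)\,\pi\,v'(\pi)\le s\,zf(z)\le s.
\end{equation}
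The profit is $(1-s)\pi-sz$, so $V^S\le s/v'(0)$. On the other hand, full insurance has surplus
\[
v^{-1}\big((1-s)v(0)+sv(M)\big)-sM=\frac{s}{v'(0)}\big[K-(M+1)e^{1-M}\big]+o(s).
\]
Let $s\to0$ and then $M\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cara}}\label{app:cara}
We use the following inequality, with the convention $0\ln0=0$.

\begin{lemma}\label{lem:entropy}
If $Z\le1$ is a bounded random variable with mean zero, then
\[
(e-1)\,\E[(1-Z)\ln(1-Z)]\le\E[Z^2]+\ln\E[e^Z].
\]
\end{lemma}

\begin{proof}
Let $\varphi(z)=e^z-1-z$ and $\chi(z)=(1-z)\ln(1-z)+z$. The left side equals $(e-1)\E[\chi(Z)]$.

The power series of $z^2+\varphi(z)-(e-1)\chi(z)$ begins with $z^2$. For $n\ge3$ its coefficients $1/n!-(e-1)/(n(n-1))$ are negative, and its value at $z=1$ is zero. It is therefore nonnegative on $[0,1]$. For $z\le0$ we have $\chi(z)\le z^2/2$, and so $z^2-(e-1)\chi(z)\ge(3-e)z^2/2$.

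Put $t=\E[Z^+]=\E[Z^-]\le1$, $N_+=\E[\varphi(Z^+)]$ and $N_-=\E[\varphi(-Z^-)]$. The two pointwise bounds give
\[
\E[Z^2]-(e-1)\E[\chi(Z)]\ge-N_++\tfrac12(3-e)t^2.
\]
Convexity of $\varphi$ gives $N_+\le(e-2)t$ and $N_-\ge\varphi(-t)\ge t^2/3$. Since $1+N_++N_-=\E[e^Z]\le e$,
\[
\ln\E[e^Z]\ge\ln(1+N_+)+\frac{N_-}{e}\ge N_+-\frac{(e-2)^2}{2}t^2+\frac{t^2}{3e}.
\]
Add the last two displays, and note that $\frac{3-e}{2}+\frac1{3e}>0.26>\frac{(e-2)^2}{2}$.
\end{proof}

Normalize $A=1$. The marginal measure $Q_I$ is proportional to $e^{x-I(x)}\mu(\mathrm dx)$ and does not depend on the premium. The last condition in \eqref{eq:impl} reads $\pi\le\E_{Q_I}I$. By Lemma~\ref{lem:impl}, an equilibrium contract $(I,\pi)$ has $\pi=\E_{Q_I}I$, and $I$ maximizes $\E_{Q_J}J-\E[J(X)]$ over $J\in\cI$.

Write $Q=Q_I$ and $Z=I-\pi$, so that $\E_QZ=0$. Differentiating at $I$ in the direction $D=J-I$ gives
\begin{equation}\label{eq:foc}
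\E_Q[(1-Z)D]\le\E[D(X)]\qquad\text{for all }J\in\cI.
\end{equation}
For $J=\min\{I,\pi+1\}$ this implies $\E_Q[((Z-1)^+)^2]\le0$. So $1-Z$ is a probability density under $Q$. For $J=0$ it gives $V(I,\pi)\ge\E_Q[Z^2]$.

For exponential $v$ we have $W(J)-W(I)=-\ln\E_Q[e^{-D}]$. Taking $J=0$ shows that $W(I)-\pi=\ln\E_Q[e^Z]$. Hence
\[
\Sigma(I)\ge\E_Q[Z^2]+\ln\E_Q[e^Z].
\]
By Jensen's inequality, $\E_Q[\xi Y]\le\ln\E_Q[e^Y]+\E_Q[\xi\ln\xi]$ for any bounded $Y$ and bounded density $\xi$. Using \eqref{eq:foc} and then this inequality with $Y=-D$ and $\xi=1-Z$, we obtain
\[
\Sigma(J)-\Sigma(I)\le-\ln\E_Q[e^{-D}]-\E_Q[(1-Z)D]\le\E_Q[(1-Z)\ln(1-Z)].
\]
Lemma~\ref{lem:entropy} now yields $(e-1)(\Sigma^*-\Sigma(I))\le\Sigma(I)$, which is the stated bound.

For sharpness, let $T$ be the identity, and let $X=M$ with probability $s$ and $X=0$ otherwise. In equilibrium $I(M)\le1+\pi$, and $\pi=O(s)$ by \eqref{eq:rare} with $L=1$. Therefore
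\[
\Sigma(I)\le W(I)=\ln\frac{1-s+se^M}{1-s+se^{M-I(M)}}\le se^M(1-e^{-1})+o(s).
\]
Full insurance gives $\Sigma^*\ge s(e^M-1-M)+o(s)$. Let $s\to0$ and then $M\to\infty$. \qed

%============================================
\end{document}
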